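# Inconsistency of Bayesian adaptive smoothing splines above a sharp sub-Gaussian threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian adaptive smoothing splines on a regular lattice combine a normal likelihood, a difference penalty of order $p$ and a random walk prior on the local log precisions. We study them when the errors are independent and identically distributed, with mean zero and finite variance, but need not be normal. Let $\kappa$ be the ratio of the optimal sub-Gaussian variance proxy of the errors to their variance. If $\kappa>(p^2+3)/2$, the posterior and its mean are inconsistent at every Riemann integrable regression function. This holds for the hyperpriors recommended by Yue, Speckman and Sun and for a broad class of alternatives. It covers Student $t$, Laplace and logistic errors and arbitrarily rare contamination of normal errors. The constant is best possible for this class of hyperpriors: if $\kappa<(p^2+3)/2$ and the errors have a bounded density, restricting the recommended prior to small values of the random walk precision gives consistency. The non-adaptive posterior mean is consistent for every $\kappa$.

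**Keywords** Adaptive smoothing · Misspecification · Posterior consistency · Random walk prior · Sub-Gaussian errors

## 1 Introduction

A spatially adaptive smoother must decide whether a local feature of the data is signal or noise. Building on Lang et al. (2002), Yue et al. (2012) left this decision to a Gaussian random walk prior on the logarithms of local precisions. They called the method Bayesian adaptive smoothing splines (BASS) and found weakly informative hyperpriors that give a proper posterior. In their simulations with normal errors, BASS lost little to the non-adaptive spline when no adaptation was needed. For a non-adaptive spline, the normal likelihood is largely a convenience. We ask how far the errors can depart from normality before BASS fails, and whether other hyperpriors can prevent the failure.

The answer depends on the sub-Gaussian ratio $\kappa$ of the errors, which is one for the normal law and infinite for heavy-tailed laws. For a penalty of order $p$, put
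$$\kappa_p=\frac{p^2+3}{2},$$
so that $\kappa_2=7/2$ for cubic splines. When $\kappa>\kappa_p$, the average squared error of BASS stays bounded away from zero as the sample size grows, even if the true function is constant. No hyperprior in the class of Sect. 2.2 avoids this. When $\kappa<\kappa_p$ and the errors have a bounded density, a truncation of the recommended hyperprior, which belongs to that class, is consistent.

Theory for related priors has mostly concerned shrinkage behavior and propriety (Kowal et al. 2019; Mascaretti and Kowal 2026). For a smooth deterministic penalty function, Wang et al. (2013) obtained asymptotic results assuming only four moments of the errors. Kleijn and van der Vaart (2006) gave entropy and prior mass conditions under which regression with a misspecified error law remains consistent. The closest negative result is that of Grünwald and van Ommen (2017), who demonstrated inconsistency of Bayesian linear regression under heteroscedasticity. They traced it to mixtures of models that predict better than any single model, and the same mechanism operates here. The sensitivity of least squares segmentation to outliers is also well known (Fearnhead and Rigaill 2019). We know of no earlier exact consistency threshold on the error law for a locally adaptive prior.

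Two ideas come from probability. Our lower bound adapts the rare stretch strategy of Bodineau and Giacomin (2004) for random copolymers. The role of $\kappa$ parallels its role in the largest standardized increment of a random walk (Shao 1995). The converse requires a new estimate, which shows that the determinant in the marginal likelihood controls the number of essentially different adaptive smoothers, with constant $1/p^2$.

Section 2 describes the model, Sect. 3 states the results, and Sect. 4 applies them to familiar error laws. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Bayesian adaptive smoothing splines

### 2.1 The adaptive prior

The data are
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $f$ is bounded and Riemann integrable on $[0,1]$. The $\varepsilon_i$ are independent with a common law $F$ of mean zero and variance $\sigma^2\in(0,\infty)$. Write $z^0_i=f(i/n)$.

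Fix $p\ge1$, and let $B$ be the matrix of $p$th order backward differences, $(Bz)_k=\nabla^pz_k$ for $k=p+1,\dots,n$. BASS uses the working likelihood $y\sim N(z,\tau^{-1}I)$ and the prior
$$[z\mid\tau,\xi_1,\gamma]\propto(\tau\xi_1)^{(n-p)/2}\exp\Big\{-\frac{\tau\xi_1}{2}\sum_ke^{\gamma_k}(Bz)_k^2\Big\}.\tag{2}$$
The vector $\gamma$ has independent $N(0,\eta^{-1})$ increments and sums to zero. This is the model of Yue et al. (2012) with their recommended first order prior on $\gamma$.

Let $\hat z=E(z\mid y)$. We call the procedure *consistent* at $f$ if $n^{-1}\|\hat z-z^0\|^2\to0$ and $\Pi(\|z-z^0\|^2>rn\mid y)\to0$ for every $r>0$, both in probability under (1).

### 2.2 Hyperpriors

Yue et al. set $\eta=\tau\xi_1\xi_2$ and recommended the independent priors
$$[\tau]=\frac1\tau,\qquad[\xi_1]=\frac{c}{(c+\xi_1)^2},\qquad[\xi_2]=\frac{b^a}{\Gamma(a)}\xi_2^{-a-1}e^{-b/\xi_2}.\tag{3}$$
We fix $a>0$ and let $b$ and $c$ depend on $n$, subject to
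$$n^{-K}\le b\le K,\qquad n^{-K}\le c\le n^K\tag{4}$$
for some constant $K$. The *truncated prior* is (3) multiplied by $I_{(\eta\le\eta_0)}$ for a fixed $\eta_0>0$. By Theorem 1 of Yue et al., both priors give a proper posterior whenever $By\neq0$.

More generally, we consider hyperpriors $\Pi$ on $(\tau,\xi_1,\eta)$, possibly depending on $n$, with two properties.

**(H1)** The marginal density of $\tau$ is at most $e^{o(n)}/\tau$.

**(H2)** There is a fixed probability measure $\nu$ with compact support in $(0,\infty)$ such that $\Pi\ge e^{-o(n)}\,d\tau\,d\xi_1\,\nu(d\eta)$ for $(\tau,\xi_1)$ in any fixed compact subset of $(0,\infty)^2$.

The recommended and truncated priors have these properties. So do fixed independent gamma priors on $\tau$, $\tau\xi_1$ and $\eta$. One may also keep the first two factors of (3) and give $\eta$ any fixed proper prior, including a point mass.

### 2.3 The sub-Gaussian ratio

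Define
$$\kappa(F)=\sup_{t\ne0}\frac{2\log Ee^{t\varepsilon_1}}{\sigma^2t^2}\in[1,\infty].\tag{5}$$
Thus $\kappa(F)\sigma^2$ is the smallest sub-Gaussian variance proxy of $F$.

## 3 The threshold for consistency

### 3.1 Inconsistency above the threshold

**Theorem 1** *Let the hyperprior satisfy* (H1) *and* (H2)*, and let the posterior be proper with probability tending to one. If $\kappa(F)>\kappa_p$, there is an $r>0$, depending only on $F$, $p$ and $\nu$, such that for every Riemann integrable $f$, with probability tending to one,*
$$\|\hat z-z^0\|^2\ge rn\qquad\text{and}\qquad\Pi\big(\|z-z^0\|^2\le rn\mid y\big)\le e^{-rn}.$$

Appendix A.1 gives the proof. The constant arises as follows. About once in $T$ observations, a short run of errors has so large a mean that fitting it raises the log likelihood by nearly $\kappa\log T$. To fit such runs, the random walk must make excursions of length $T$ with prescribed endpoints, each at a cost of $\frac32\log T$. Each run also frees a polynomial of degree $p-1$ on the following stretch, at a cost of $\sum_{j<p}(j+\frac12)\log T=\frac{p^2}{2}\log T$. If the gain exceeds the total cost for one fixed $T$, the posterior collects it about $n/T$ times.

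*Remark 1* Yue et al. calibrate $b$ from the data. Theorem 1 still applies if the calibrated values satisfy (4), since all bounds in its proof are uniform over that range.

### 3.2 Sharpness of the threshold

**Theorem 2** *Suppose that $F$ has a bounded density, and use the truncated prior with nonrandom $b$ and $c$ satisfying* (4)*.*

(a) *If $\kappa(F)<\kappa_p$, there is an $\eta_*=\eta_*(F,p)>0$ such that, for every $\eta_0\le\eta_*$, BASS is consistent at every Riemann integrable $f$.*

(b) *For any $\kappa(F)$ and any $r>0$, there is an $\eta_*=\eta_*(F,p,r)>0$ such that $P(\|\hat z-z^0\|^2\le rn)\to1$ for every $\eta_0\le\eta_*$ and every Riemann integrable $f$.*

This is proved in Appendix A.2. Together, the theorems give a dichotomy. For an error law with bounded density and $\kappa(F)\ne\kappa_p$, some hyperprior satisfying (H1) and (H2) makes BASS consistent if and only if $\kappa(F)<\kappa_p$. Above the threshold, truncation can make the limiting error small but cannot remove it.

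### 3.3 Comparison with the non-adaptive spline

The next result, proved in Appendix A.3, shows that the adaptive layer causes the failure.

**Proposition 1** *Set $\gamma=0$ in* (2)*, and use the priors on $\tau$ and $\xi_1$ in* (3) *and* (4)*. Then $n^{-1}\|\hat z-z^0\|^2\to0$ in probability for every $f$ and $F$ allowed in* (1)*.*

## 4 Examples

*Example 1* The Laplace law, the logistic law and every Student $t$ law with finite variance have $\kappa=\infty$. For these errors, BASS with the recommended priors is inconsistent for every $p$.

*Example 2* For $F=(1-\alpha)N(0,1)+\alpha N(0,w)$ with $w>1$ and $0<\alpha<1$, we have $\kappa=w/(1-\alpha+\alpha w)$. For cubic splines and rare contamination, the critical ratio of standard deviations is therefore $\sqrt{7/2}\approx1.87$. With the customary value $w=9$, Theorem 1 applies to cubic splines for every $0<\alpha<11/56$.

*Example 3* Bounded errors can also cause failure. Let $F$ be uniform on $[-1,1]$ with probability $\alpha$ and uniform on $[-\sqrt\alpha,\sqrt\alpha]$ otherwise. Taking $t=4\log(4/\alpha)$ in (5) gives $\kappa\ge3/\{16\alpha\log(4/\alpha)\}$, which exceeds $\kappa_p$ for small $\alpha$.

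## 5 Summary and discussion

The priors of Yue et al. (2012) give a proper posterior, but BASS is inconsistent once the sub-Gaussian ratio of the errors exceeds $(p^2+3)/2$. Within the class (H1)–(H2), and for errors with bounded density, this is exactly the limit of what a choice of hyperprior can achieve. The protective choice is a rough random walk, which pays a high price each time it places a local variance in the range that fits the noise.

We have not settled the case $\kappa=\kappa_p$, nor determined which laws below the threshold make the untruncated prior consistent. The results are asymptotic, and the constant $r$ in Theorem 1 may be very small. They concern the full random walk prior, and do not cover its reduced basis approximation or adaptive P-splines.

## Appendix A. Proofs

Dividing $y$ by $\sigma$ changes $\tau$ and $b$ by constant factors and preserves the assumptions, so we take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$.

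Put $v_k=\xi_1^{-1}e^{-\gamma_k}$, $V=\mathrm{diag}(v_k)$ and $G=(BB')^{-1}$. Define
$$S_v=(I+B'V^{-1}B)^{-1},\qquad\Delta(v)=|BB'+V|,$$
$$Q_v(y)=y'(I-S_v)y=(By)'(BB'+V)^{-1}By=\min_z\big\{\|y-z\|^2+z'B'V^{-1}Bz\big\}.\tag{6}$$
Given $(\tau,v)$, the posterior of $z$ is $N(S_vy,\tau^{-1}S_v)$. The posterior of $(\tau,v)$ is $Z^{-1}\mathcal L\,d\Pi$, where
$$\mathcal L=\tau^{(n-p)/2}\Delta(v)^{-1/2}e^{-\tau Q_v(y)/2},\qquad Z=\int\mathcal L\,d\Pi.\tag{7}$$

The sequence $X_k=\log v_k$ is a random walk with average $-\log\xi_1$. Let $\mathbb M_\eta$ be the measure under which its increments are independent $N(0,\eta^{-1})$ and, independently, its average has Lebesgue measure. By translation invariance, any single $X_k$ can replace the average in this description.

Partition $\{1,\dots,n\}$ into $O(\sqrt n)$ intervals of length $O(\sqrt n)$, and let $\bar z$ average $z^0$ over each interval. Riemann integrability gives, uniformly over such partitions,
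$$\|z^0-\bar z\|^2+\|B\bar z\|^2=o(n).\tag{8}$$
In particular $\|Bz^0\|^2=o(n)$.

For a sequence $\psi$ on $\{1,\dots,n+p\}$, put $(D\psi)_i=(-1)^p\nabla^p\psi_{i+p}$ for $i=1,\dots,n$. Vectors indexed by $\{p+1,\dots,n\}$ are extended by zero, and for them $D\psi=B'\psi$.

**Lemma 1**

(a) *If $\psi$ vanishes at $t-p+1,\dots,t$, then $\psi_k^2\le(k-t)^{2p-1}\sum_{t<i\le k}(\nabla^p\psi_i)^2$ for $k>t$. Hence $G_{kk}\le\min(k-p,n+1-k)^{2p-1}$.*

(b) *$\Delta(v)\ge\prod_k(1+v_k)$ and $1\le|BB'|\le n^{p^2}$.*

(c) *$0\le S_v\le I$, $S_v$ increases with $v$, and $u'S_vu\le\psi'V\psi$ when $u=B'\psi$.*

*Proof* (a) We have $\psi_k=\sum_{t<i\le k}\binom{k-i+p-1}{p-1}\nabla^p\psi_i$, with coefficients at most $(k-t)^{p-1}$. Apply the Cauchy–Schwarz inequality. Then use $G_{kk}=\sup\psi_k^2/\|B'\psi\|^2$ from each end.

(b) All principal minors of $BB'$ are positive integers, which gives the lower bounds. The map $z\mapsto(z_1,\nabla z_2,\dots,\nabla^{p-1}z_p,Bz)$ has determinant one. The first $p$ columns of its inverse have entries $\binom{i-1}{j}$, for $j=0,\dots,p-1$. By Jacobi's identity for complementary minors, $|BB'|$ is the Gram determinant of these columns. Hadamard's inequality bounds it by $\prod_{j<p}n^{2j+1}$.

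(c) The first two claims follow from the definition. For the third, write $u'S_vu=\max_z\{2\psi'Bz-\|z\|^2-z'B'V^{-1}Bz\}$ and drop $\|z\|^2$. □

**Lemma 2** *Let $W_0=0,W_1,\dots,W_T$ be a Gaussian random walk or bridge with step precision $\eta\le\eta_1$.*

(a) *Let $\varphi_0=0$, with $\varphi_T=0$ for a bridge, and suppose $\sum(\varphi_i-\varphi_{i-1})^2\le K_1$. For $0<\theta<1$ and every measurable $E$,*
$$P(W+\varphi\in E)\le C(\theta,\eta_1,K_1)\,P(W\in E)^{1-\theta}.$$

(b) *For the bridge, $P(\max_iW_i\le0)=1/T$.*

(c) *For the walk and $x\ge0$, $P(\max_iW_i\le x)\le C(\eta_1)(1+x)T^{-1/2}$.*

*Proof* For (a), apply Hölder's inequality to the likelihood ratio of the shift, which is lognormal with log variance at most $\eta_1K_1$. For (b), exactly one cyclic shift of the increments gives a nonpositive path.

For (c), rescale to $\eta=1$. The Sparre Andersen theorem gives $u_T:=P(\max_{i\le T}W_i\le0)=4^{-T}\binom{2T}{T}\asymp T^{-1/2}$ (Feller 1971, Chap. XII). With $j=\lceil1+x^2\rceil$, the Markov property and Harris's correlation inequality give
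$$u_{j+T}\ge u_j\,P(W_j\le-x)\,P(\max_{i\le T}W_i\le x).$$
Since $P(W_j\le-x)$ is bounded below, (c) follows. □

**Lemma 3** *Assume* (H2) *and let $\theta>0$. There are $C$ and $T_{\min}$, depending only on $p$, $\theta$ and $\nu$, with the following property for each fixed $T_{\max}$. Uniformly over $y$, over partitions of $\{1,\dots,n\}$ into intervals of lengths $T_j\in[T_{\min},T_{\max}]$, and over vectors $z$ constant on each interval,*
$$\log Z\ge-\tfrac12\|y-z\|^2-\tfrac12\|Bz\|^2-\sum_j\{(\kappa_p+\theta)\log T_j+C\}-o(n).$$

*Proof* In an interval $\{t+1,\dots,t+T\}$, call the first $p$ sites *joints* and the others *interior*. For an interior site put $d_k=\min(k-t-p,\,t+T+1-k)$. Extend the walk to the sites $p$ and $n+1$, and treat both as joints. Let $\mathcal E$ be the event that $X_k\in[0,1]$ at the joints and
$$-T\le X_k+(2p+1)\log d_k\le1$$
at the interior sites of each interval, where $T$ is the length of that interval.

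On $\mathcal E$, (6) gives $Q_v(y)\le\|y-z\|^2+\|Bz\|^2$, since $Bz$ vanishes at interior sites. The block of $BB'+V$ on the interior of an interval is $B_TB_T'+V_T$, where $B_T$ is the difference matrix for $T$ points. By Lemma 1, its determinant is at most
$$T^{p^2}\exp\Big(\sum_kv_kd_k^{2p-1}\Big)\le CT^{p^2}.$$
Fischer's inequality now gives $\Delta(v)\le\prod_jCT_j^{p^2}$.

Next we bound $\mathbb M_\eta(\mathcal E)$ for $\eta$ in the support of $\nu$. Given $X_{t+p}\in[0,1]$, the walk lies in $[0,1]$ at the next group of joints with probability at least $C^{-1}T^{-1/2}$. Between the groups, it is the linear interpolant of its endpoints plus an independent bridge $W$ with $T-p+1$ steps.

By Lemma 2(b) and a normal tail bound, $P(-T\le W\le0)\ge1/(2T)$ for $T\ge T_{\min}$. The shift $\varphi_k=(2p+1)\log d_k$, set to zero at the endpoints, has a bounded sum of squared increments. Lemma 2(a) therefore gives $P(-T\le W+\varphi\le0)\ge C^{-1}T^{-1-\theta}$. Thus
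$$\mathbb M_\eta(\mathcal E)\ge\prod_jC^{-1}T_j^{-3/2-\theta}.$$

On $\mathcal E$, $\xi_1$ lies in a compact set determined by $T_{\max}$ and $p$. Integrate (7) over $\mathcal E$ and $\tau\in[1-1/n,1]$, and use (H2). □

The remaining lemmas are needed only for Theorem 2. Fix $\theta\in(0,1)$. Call a sequence $p=t_0<t_1<\dots<t_N=n+1$ *admissible* for $v$ if
$$v_k\le\theta^2(k-t_{j-1})^{-2p-1}\qquad\text{whenever }t_{j-1}<k<t_j.\tag{9}$$
Write $L=\sum_j\log(t_j-t_{j-1})$. Adding points preserves admissibility. The *greedy* sequence takes $t_j$ to be the first site after $t_{j-1}$ at which the inequality in (9) fails, or $n+1$ if there is none.

**Lemma 4** *Let $N$ and $L$ belong to the greedy sequence. For $\alpha>0$, $0\le\beta<1/2$ and $C_*>0$, there is an $\eta_*>0$ such that*
$$\sup_{\eta\le\eta_*}\int_{\{N\ge2\}}e^{\beta L+C_*N}\Delta(v)^{-\alpha}\,d\mathbb M_\eta\le Cn^3.$$

*Proof* By Lemma 1(b), $\Delta^{-\alpha}\le\prod_{0<j<N}\exp(-\alpha X_{t_j}^+)$. Put $g(t)=2\log\theta-(2p+1)\log t$ and $U(x)=1+x^-$. For a walk started at $x$, let $T$ be the first $t\ge1$ with $X_t>g(t)$.

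Choose $\beta<\beta'<\beta''<1/2$. Parts (a) and (c) of Lemma 2 give $P_x(T>t)\le CU(x)t^{-\beta''}$, uniformly in $\eta\le1$. Also $U(X_T)\le CT^{\beta'-\beta}$, and each $X_t$ has density at most $\eta^{1/2}$. Splitting at a time $t_*$, we obtain
$$E_x\big\{e^{C_*}T^\beta e^{-\alpha X_T^+}U(X_T)\big\}\le CU(x)t_*^{\beta'-\beta''}+Ct_*^{2}\eta^{1/2}\int_{g(t_*)}^\infty e^{-\alpha u^+}du.$$
This is at most $U(x)/2$ if we take $t_*$ large and then $\eta_*$ small.

Condition on $t_1=k$ and $X_k=x$. By the strong Markov property, the factors from the intervals between $t_1$ and $t_{N-1}$, summed over their number, have expectation at most $\sum_{j\ge0}2^{-j}U(x)$. The first and last intervals contribute a factor of at most $e^{2C_*}ne^{-\alpha x^+}$. There are at most $n$ choices of $k$, and $\int_{g(n)}^\infty e^{-\alpha x^+}U(x)\,dx=O(\log^2n)$. □

In the next two lemmas and in Appendix B, $C$ depends only on $p$, while $C_\theta$ may also depend on $\theta$ and $\kappa$. Lemma 5 is the main estimate, and Appendix B is devoted to its proof.

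**Lemma 5** *There is a finite family of subspaces $\mathcal W\subset\mathbb R^n$, with weights satisfying $\sum e^{-\ell(\mathcal W)}\le1$, such that the following holds. For every $v$ and every admissible sequence, some member of the family has $\dim\mathcal W\le C_\theta N$,*
$$\ell(\mathcal W)\le\frac{1+2\theta}{p^2}\log\Delta(v)+C_\theta(N+\log n),$$
*and $u'S_vu\le C\theta^2\|u\|^2$ for all $u\perp\mathcal W$.*

**Lemma 6** *For every admissible sequence, $\mathrm{tr}\,S_v\le CN$. Suppose that $Ee^{t\varepsilon_1}\le e^{\kappa t^2/2}$ for all $t$. Then with probability at least $1-5/n$, simultaneously for all $v$ and all admissible sequences,*
$$\tfrac12\varepsilon'S_v\varepsilon\le\kappa(1+C\theta)L+C_\theta(N+\log n),\tag{10}$$
$$\tfrac12\varepsilon'S_v\varepsilon\le\kappa(1+C\theta)p^{-2}\log\Delta(v)+C\kappa\theta L+C_\theta(N+\log n).\tag{11}$$

*Proof* Let $\mathcal U^\perp$ consist of the vectors $B'\psi$ for which $\psi$ vanishes at $t_j-p+1,\dots,t_j$ for every $j<N$. Then $\dim\mathcal U\le pN$. For $u=B'\psi\in\mathcal U^\perp$, Lemma 1(c) and (9) give
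$$u'S_vu\le\sum_j\sum_{t_{j-1}<k<t_j}\theta^2(k-t_{j-1})^{-2p-1}\psi_k^2=:u'Ru,$$
where the symmetric matrix $R$ is zero on $\mathcal U$. Lemma 1(a) gives $\|R\|\le2\theta^2$ and $\mathrm{tr}\,R\le2\theta^2N$. Hence $\mathrm{tr}\,S_v\le CN$.

Both $\mathcal U$ and $R$ depend only on the sequence $(t_j)$. Give that sequence the weight $\ell_0=(1+\theta)L+C_\theta N$, with $C_\theta$ large enough that $\sum e^{-\ell_0}\le1$.

Take $\mathcal W$ from Lemma 5 and put $\mathcal V=\mathcal U+\mathcal W$. With $P$ denoting orthogonal projection, the triangle inequality gives
$$\|S_v^{1/2}\varepsilon\|\le\|P_{\mathcal U}\varepsilon\|+\|R^{1/2}\varepsilon\|,$$
$$\|S_v^{1/2}\varepsilon\|\le\|P_{\mathcal W}\varepsilon\|+C\theta\|P_{\mathcal V}\varepsilon\|+\|R^{1/2}(I-P_{\mathcal V})\varepsilon\|.$$

Let $M\ge0$ and $0<s\kappa\|M\|<1$. Writing the exponential of a quadratic form as a Gaussian integral, as in Hsu et al. (2012), yields
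$$E\exp(s\,\varepsilon'M\varepsilon/2)\le|I-s\kappa M|^{-1/2}.\tag{12}$$
Consequently $\frac12\varepsilon'M\varepsilon\le(1+\theta)\kappa\|M\|x+C_\theta\,\mathrm{tr}\,M$ with probability at least $1-e^{-x}$.

Apply this bound to the five quadratic forms above. Use $x=\ell_0+\log n$ for the first two, $x=\ell(\mathcal W)+\log n$ for the third, and $x=\ell_0+\ell(\mathcal W)+\log n$ for the last two. A union bound, followed by $(x_1+x_2)^2\le(1+\theta)x_1^2+2x_2^2/\theta$, proves (10) and (11). □

### A.1 Proof of Theorem 1

Choose $\theta>0$ and $\kappa'$ with $\kappa_p+\theta<\kappa'<\kappa(F)$. Let $\Lambda^*$ be the Legendre transform of $\Lambda(t)=\log Ee^{t\varepsilon_1}$. If $\Lambda^*(\mu)\ge\mu^2/(2\kappa')$ for all $\mu$, convex duality would give $\kappa(F)\le\kappa'$. Hence $\Lambda^*(\mu)<\mu^2/(2\kappa')$ for some $\mu\ne0$. After a change of sign, assume $\mu>0$.

Cramér's theorem on the real line needs no moment assumption (Dembo and Zeitouni 1998, Sect. 2.2.1). It states that $h^{-1}\log P(\sum_{i\le h}\varepsilon_i\ge h\mu)\to-\inf_{x\ge\mu}\Lambda^*(x)$. So for large $h$ this probability is at least $\exp\{-h\mu^2/(2\kappa')\}$.

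Put $J=h\lceil\exp\{h\mu^2/(2\kappa')\}\rceil$, and divide the sites into blocks of length $T=3hJ$, with a remainder at the end. The middle third of each block consists of $J$ runs of length $h$. Call a run *good* if its errors average at least $\mu$. A block has no good run with probability at most $e^{-h}$.

Select one run in each block, a good one if possible. The selected runs and the stretches around them partition the sites into intervals with lengths in $[h,3T]$. Choose $\bar z$ as in (8) and constant on these intervals, and form $z$ by adding $\mu$ on each selected good run. Each such run lowers the sum of squared errors by at least $h\mu^2$, so
$$\|y-z\|^2\le n-\frac nT(1-e^{-h})h\mu^2+o_P(n),\qquad\|Bz\|^2\le\frac{C\mu^2n}{T}+o(n).$$
Since $\log T=h\mu^2/(2\kappa')+O(\log h)$, Lemma 3 gives
$$\log Z\ge-\frac n2+\frac nT\Big[\frac{h\mu^2}{2}\Big(1-e^{-h}-\frac{\kappa_p+\theta}{\kappa'}\Big)-O(\log h)\Big]-o_P(n).$$
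Fix $h$ so large that the bracket is positive. Then $Z\ge\exp(-n/2+3c_1n)$ with probability tending to one, where $c_1>0$ depends only on $F$, $p$ and $\nu$.

By (H1) and $\Delta\ge1$, the set $\{Q_v(y)\ge e^{-2c_1}n\}$ contributes at most
$$e^{o(n)}\int_0^\infty\tau^{(n-p)/2-1}\exp(-\tau e^{-2c_1}n/2)\,d\tau=\exp\{-n/2+c_1n+o(n)\}$$
to $Z$. The set $\{\tau<e^{-2}\}$ contributes at most $e^{-n+o(n)}$. Outside posterior probability $e^{-c_1n}$, we therefore have $\tau\ge e^{-2}$ and
$$\|y-S_vy\|\le Q_v(y)^{1/2}\le e^{-c_1}\sqrt n.$$
Averaging over the posterior gives $\|y-\hat z\|\le e^{-c_1}\sqrt n+e^{-c_1n}\|y\|$.

Now $\|y-z^0\|=\{1+o_P(1)\}\sqrt n$. Thus $\hat z$ and each such $S_vy$ lie at distance at least $2c_2\sqrt n$ from $z^0$, where $c_2=(1-e^{-c_1})/3$. A normal law with such a center and covariance at most $e^2I$ gives mass at most $\exp\{-c_2^2n/(2e^2)\}$ to the ball of radius $c_2\sqrt n$ about $z^0$. Both claims follow for small $r$. □

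### A.2 Proof of Theorem 2

*The prior and the normalizing constant.* The densities of $\log\xi_1$ and $\log\xi_2$ are at most $e^{-|\log(\xi_1/c)|}$ and $Ce^{-a|\log(\xi_2/b)|}$. Their product is at most $C\exp\{-\min(1,a)\,|\log(\eta/(\tau bc))|\}$, which is integrable in $\log\eta$. For each $\tau$, the truncated prior on $X$ therefore has mass at most one and is dominated by $\int\mathbb M_\eta\,\pi_\tau(d\eta)$, where $\pi_\tau$ is a measure on $(0,\eta_0]$ of mass at most $C$. Also,
$$\Pi(\tau\ge1)=E\log^+\{\eta_0/(\xi_1\xi_2)\}=O(\log n).$$

Apply Lemma 3 with $z=\bar z$ and interval lengths in $[T,2T]$. Since $T$ can be arbitrarily large,
$$\log Z\ge-n/2-o_P(n).\tag{13}$$

*Extreme values of $\tau$.* As in Appendix A.1, the set $\{\tau<e^{-2}\}$ is negligible. For large $\tau$, put $w=By$. The $w_k$ are $p$-dependent and have uniformly bounded densities, and $\|w\|\le2^p\sqrt n\{1+o_P(1)\}$. Chebyshev's inequality gives $\sum_k|\log|w_k||\le Cn$ with probability tending to one, where $C$ depends only on $F$ and $p$.

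Let $x_k=\tau/(1+v_k)$. Lemma 1(b) and $BB'+V\le4^p(I+V)$ give
$$\mathcal L\le\prod_kx_k^{1/2}\exp\Big(-\frac{x_kw_k^2}{2\cdot4^p}\Big)\le\prod_k\frac{C}{|w_k|}e^{-|\log(x_kw_k^2)|/2}\le C^n\prod_ke^{-|\log\tau-X_k^+|/2}.$$
If $\tau>\tau_1>1$, two consecutive factors in the last product multiply to at most $\tau_1^{-1/2}+e^{-|X_{k+1}-X_k|/2}$. Given the hyperparameters, these bounds are independent for disjoint pairs and have mean at most $\tau_1^{-1/2}+2\eta_0^{1/2}$. We can therefore fix $\tau_1=\tau_1(F,p)$ so that, for all small $\eta_0$, the set $\{\tau>\tau_1\}$ contributes at most $e^{-n}$ to $Z$. By (13), it remains to consider $\mathcal T=\{e^{-2}\le\tau\le\tau_1\}$.

*Removing the signal.* Fix a nonrandom $\bar z$ as in (8). Obtain $v^*$ from $v$ by adding one at the $O(\sqrt n)$ sites where $B\bar z\ne0$. Then $Q_{v^*}(z^0)=o(n)$ uniformly in $v$. Put
$$\Gamma=\varepsilon'S_{v^*}\varepsilon,\qquad Y=\|(S_{v^*}-S_v)y\|^2.$$
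Since $0\le S_{v^*}-S_v\le I$, we have, uniformly in $v$,
$$Q_v(y)\ge Q_{v^*}(y)+Y\ge n-\Gamma+Y-o_P(n)$$
and
$$\|S_vy-z^0\|^2\le3(Y+\Gamma)+o(n).\tag{14}$$
Hence on $\mathcal T$, with $c_0=e^{-2}/2$,
$$\log\mathcal L\le-\frac n2-\frac n2(\tau-1-\log\tau)+\frac\tau2\Gamma-c_0Y-\frac12\log\Delta(v)+o_P(n).\tag{15}$$

Let $N$ and $L$ belong to the greedy sequence of $v$. Adding the altered sites makes this sequence admissible for $v^*$, and raises $N$ and $L$ by $O(\sqrt n\log n)$. By Lemma 1(a) and the rank one determinant formula, $\log\Delta(v^*)\le\log\Delta(v)+O(\sqrt n\log n)$. So Lemma 6 bounds $\Gamma$ and $\mathrm{tr}\,S_{v^*}$ in terms of $N$, $L$ and $\Delta(v)$, up to $o(n)$.

For any $F$ and any $\zeta>0$, there is a $C_\zeta\ge1$ such that, with probability tending to one,
$$\Gamma\le\zeta n+C_\zeta N\qquad\text{for all }v.\tag{16}$$
To see this, split each error into a bounded centered part and a part of small variance. Bound the second part by its sum of squares. Apply (10) to the first, and use $L\le sn+N\log(1/s)$ with $s$ small.

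*Part* (a). Write $\kappa=\kappa(F)$, choose $\kappa<\kappa'<\kappa_p$, and put $\tau_*=\kappa_p/\kappa'>1$. Split the gain into three parts,
$$\frac{\tau_*}{2}\Gamma=\frac1{\kappa'}\Big(1+\frac12+\frac{p^2}{2}\Big)\frac\Gamma2.$$
Keep the first part, apply (10) to the second, and apply (11) to the third. This gives
$$\frac{\tau_*}{2}\Gamma\le\frac{\Gamma}{2\kappa'}+\beta\{L+\log\Delta(v)\}+C_\theta N+o(n),\qquad\beta=\frac{\kappa(1+C\theta)}{2\kappa'}.$$
Fix $\theta$ so that $\beta<1/2$, and put $\alpha=1/2-\beta$.

Use this bound in (15) when $\tau\le\tau_*$. When $\tau>\tau_*$, use (16) with $\zeta=(\tau_*-1-\log\tau_*)/\tau_1$. In both cases, for a constant $C_1=C_1(F,p)$,
$$\mathcal L\,e^{N+c_0Y}\le e^{-n/2+o_P(n)}\exp\Big(\frac{\Gamma}{2\kappa'}+\beta L+C_1N\Big)\Delta(v)^{-\alpha}\qquad\text{on }\mathcal T.$$

For each fixed $v$, (12) and the trace bound give $E\exp\{\Gamma/(2\kappa')\}\le e^{C_2N+o(n)}$, where $C_2=C_2(F,p)$. Apply Lemma 4 with $C_*=C_1+C_2$, using the domination of the prior noted above. The set $\{N=1\}$ adds only a polynomial term, since there $L\le\log n$ and $\Pi(\mathcal T)\le C$. For all small $\eta_0$, Fubini's theorem and Markov's inequality now give
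$$\int_{\mathcal T}\mathcal L\,e^{N+c_0Y}\,d\Pi\le e^{-n/2+o_P(n)}.$$

By (13), the posterior probability of $\{N+Y>rn\}$ tends to zero for every $r>0$. By (14), (16) and $\mathrm{tr}\,S_v\le CN$, the same is true with $N+Y$ replaced by
$$\|S_vy-z^0\|^2+\tau^{-1}\mathrm{tr}\,S_v=E(\|z-z^0\|^2\mid\tau,v,y).$$
This proves consistency of the posterior. Consistency of its mean follows because $\|S_vy\|\le\|y\|=O_P(\sqrt n)$ for all $v$.

*Part* (b). Take $\theta=1/2$ and insert (16) into (15). Lemma 4 with $\beta=0$ and $\alpha=1/2$ gives, for small $\eta_0$,
$$\int_{\mathcal T}\mathcal L\,e^{C_\zeta N+c_0Y}\,d\Pi\le\exp\{-n/2+\tau_1\zeta n/2+o_P(n)\}.$$
The posterior therefore concentrates on $\{C_\zeta N+c_0Y\le\tau_1\zeta n\}$. On this set, (14) and (16) give $\|S_vy-z^0\|^2\le C\tau_1\zeta n$ for an absolute constant $C$. Since $\tau_1$ does not depend on $\zeta$, the claim follows. □

### A.3 Proof of Proposition 1

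Index $S$, $Q$ and $\Delta$ by $\xi=\xi_1$. After integrating out $\tau$, the likelihood of $\xi$ is proportional to $\exp\{-(n-p)\Psi_n(\xi)/2\}$, where
$$\Psi_n(\xi)=\log\frac{Q_\xi(y)}{n}+\frac{\log\Delta_\xi}{n-p}=\log\frac{(By)'(I+\xi BB')^{-1}By}{n}+\frac{\log|I+\xi BB'|}{n-p}.$$
Let $d(\omega)=\{2\sin(\omega/2)\}^{2p}$, and let $\langle\cdot\rangle$ denote the average over $[0,\pi]$. Truncation of the errors shows that $\varepsilon'M\varepsilon-\mathrm{tr}\,M=o_P(n)$ for nonrandom matrices $M$ of bounded norm. Szegő's theorem for the Toeplitz matrix $BB'$, together with $\|Bz^0\|^2=o(n)$, then gives
$$\Psi_n(\xi)\to\log\Big\langle\frac{d}{1+\xi d}\Big\rangle+\langle\log(1+\xi d)\rangle$$
in probability. Both terms are monotone in $\xi$, so the convergence is uniform on compact subsets of $[0,\infty)$.

Since $\langle\log d\rangle=0$, the limit is strictly positive by Jensen's inequality, and it tends to zero as $\xi\to\infty$. Fixed intervals have prior mass $e^{-o(n)}$. The posterior thus concentrates on $\{\xi>\Xi,\ \Psi_n(\xi)\le\zeta\}$ for any $\Xi,\zeta>0$. On this set,
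$$Q_\Xi(y)+\|(S_\Xi-S_\xi)y\|^2\le Q_\xi(y)\le e^\zeta n.$$
Moreover $Q_\Xi(y)/n\to\langle\Xi d/(1+\Xi d)\rangle$ and $\|S_\Xi y-z^0\|^2/n\to\langle(1+\Xi d)^{-2}\rangle$. Let $\Xi\to\infty$ and $\zeta\to0$, and use $\|S_\xi y\|\le\|y\|$ off this set. □

## Appendix B. Approximating subspaces for the smoother matrices

### B.1 Discrete B-splines

We use two classical facts. The first is the dual form of the $L_2$ stability of B-splines (de Boor 1976). For data $\psi$ at any nodes $k_1<k_2<\cdots$, the minimum of $\int(g^{(p)})^2$ over interpolants $g$ is comparable to
$$\sum_j(k_{j+p}-k_j)\big([k_j,\dots,k_{j+p}]\psi\big)^2,$$
with constants depending only on $p$. Here brackets denote divided differences. The second fact is that a divided difference at integer nodes is a convex combination of divided differences of the same order at consecutive integers within its range (see de Boor 2005).

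For $A\subset\{p+1,\dots,n\}$, list the *knots* $\{1,\dots,p\}\cup A\cup\{n+1,\dots,n+p\}$ as $k_1<\dots<k_{M+p}$, where $M=|A|+p$. For $j\le M$, define the *window* $W_j=\{k_j,\dots,k_{j+p}\}$, its range $J_j=[k_j,k_{j+p}]$ and its length $h_j=k_{j+p}-k_j$. Divided differences of order $p$ vanish on the null space of $D$. Hence there are vectors $s_j\in\mathbb R^n$ with
$$s_j'D\psi=h_j^{1/2}[W_j]\psi=h_j^{1/2}\sum_{k\in W_j}\frac{\psi_k}{\prod_{l\in W_j\setminus\{k\}}(k-l)}.\tag{17}$$
Let $P_A$ be the orthogonal projection onto their span.

**Lemma 7**

(a) *The vector $s_j$ vanishes off $J_j$, is bounded by $h_j^{-1/2}$, and has total variation at most $2h_j^{-1/2}$.*

(b) *$\min\{\|D\phi\|^2:\phi=\psi\text{ at the knots}\}\asymp\sum_j(s_j'D\psi)^2$, with constants depending only on $p$.*

(c) *$\|P_Au\|^2\le C\sum_j(s_j'u)^2$. If $P_Au=0$, then $u=B'\psi$ with $\psi=0$ on $A$.*

*Proof* (a) The quantity $h_j[W_j]\psi$ is the difference of two divided differences of order $p-1$. Each is an average of values of $\nabla^{p-1}\psi/(p-1)!$. Summation by parts shows that $(p-1)!\,h_j^{1/2}s_j$ is the difference of two distribution functions that agree off $J_j$.

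(b) Apply the first fact with all of $1,\dots,n+p$ as nodes, minimize over the values off the knots, and apply it again with the knots as nodes.

(c) Write $u=D\psi$ with $\psi_1=\dots=\psi_p=0$. Every $\phi$ in (b) has $P_AD\phi=P_Au$, which gives the inequality. If all $s_j'u$ vanish, (17) shows by induction that $\psi$ vanishes at every knot. □

### B.2 Proof of Lemma 5

*Step 1: reduction to few sites.* On each gap $t_{j-1}<k<t_j$, Carathéodory's theorem gives weights $\tilde v_k\ge0$, at most $2p$ of them nonzero, with the same moments of orders $0,\dots,2p-1$ as $v$. Put $\tilde v=v$ at $t_1,\dots,t_{N-1}$. The support of $\tilde v$ has $N'\le(2p+1)N$ points.

On each gap, write $\psi$ as the polynomial of degree less than $p$ that matches it at $t_{j-1}-p+1,\dots,t_{j-1}$, plus a remainder. The polynomial has the same weighted norm under $v$ and $\tilde v$. By Lemma 1(a), (9) and the matching moments, the squared norm of the remainder under either weight is at most $2\theta^2\sum(\nabla^p\psi_i)^2$, summed over the gap. Therefore
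$$\big|(\psi'V\psi)^{1/2}-(\psi'\tilde V\psi)^{1/2}\big|\le3\theta\|B'\psi\|.\tag{18}$$
By the minimax principle, the ordered eigenvalues of $\tilde V$ and $V$ relative to $BB'$ satisfy $\tilde\lambda_i\le2\lambda_i+18$. Only $N'$ of the $\tilde\lambda_i$ are nonzero, so
$$\log\Delta(\tilde v)\le\log\Delta(v)+CN.\tag{19}$$

*Step 2: choice of knots.* We use a weighted form of the maximal volume selection familiar from numerical linear algebra (e.g., Gu and Eisenstat 1996). Rank the support points of $\tilde v$ from left to right as $1,\dots,N'$. For a subset $A$, let $m_1,m_2,\dots$ be the successive differences of its ranks, with $0$ and $N'+1$ appended. Choose $A$ to maximize
$$|G_A|\prod_{k\in A}\tilde v_k\prod_i(m_i/\theta)^2,$$
where $G_A$ is the principal submatrix of $G$ on $A$. Define
$$\omega_k=\min\{\|B'\psi\|^2:\psi_k=1,\ \psi=0\text{ on }A\setminus\{k\}\}=\frac{|G_{A\setminus\{k\}}|}{|G_{A\cup\{k\}}|}.$$

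Let $m'$ and $m''$ be the differences in rank between a support point $k$ and its two neighbors in $A\setminus\{k\}$, again with the end ranks appended. Including $k$ multiplies the criterion by $\tilde v_k/\{\omega_k\theta^2(1/m'+1/m'')^2\}$. This factor is at most one for $k\notin A$ and at least one for $k\in A$. Consequently
$$\sum_{k_i<k<k_{i+1}}\frac{\tilde v_k}{\omega_k}\le C\theta^2\ \text{ for each }i,\qquad\sum_{k\in A}\log\frac{\tilde v_k}{\omega_k}\ge-C_\theta N.\tag{20}$$
The second bound uses $\sum_i\log m_i\le N'+1$.

Suppose that $\psi=0$ on $A$ and $k_i<k<k_{i+1}$. Apply Lemma 7(a) and (b) to $A\cup\{k\}$. Only the windows containing $k$ contribute, so $\omega_k\psi_k^2$ is at most $C$ times the squared norm of $B'\psi$ on $[k_{i-p+1},k_{i+p}]$. These ranges have bounded overlap as $i$ varies. Thus (20) gives $\psi'\tilde V\psi\le C\theta^2\|B'\psi\|^2$. By (18), Lemma 1(c) and Lemma 7(c),
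$$u'S_vu\le C\theta^2\|u\|^2\qquad\text{whenever }P_Au=0.\tag{21}$$

*Step 3: a coarse description of the knots.* Put $e_j=\lceil\log_2h_j\rceil$ and $x_j=\lfloor k_j2^{-e_j}\rfloor$. The interval $[x_j2^{e_j},(x_j+2)2^{e_j})$ contains $J_j$. Cut it into cells of $\lceil\theta^22^{e_j}\rceil$ sites, the last possibly shorter. Let $\mathcal W$ be the span of the indicators of all these cells, for all $j$, restricted to $\{1,\dots,n\}$. It depends only on the sequence $(e_j,x_j)$, and $\dim\mathcal W\le C_\theta N$.

On each cell belonging to $j$, replace $s_j$ by its value of smallest modulus there. By Lemma 7(a), the resulting vector $\tilde s_j\in\mathcal W$ vanishes off $J_j$ and satisfies $\|s_j-\tilde s_j\|\le4\theta$. The $J_j$ have bounded overlap, so for $u\perp\mathcal W$, Lemma 7(c) gives
$$\|P_Au\|^2\le C\sum_j\{(s_j-\tilde s_j)'u\}^2\le C\theta^2\|u\|^2.$$
With (21), this proves that $u'S_vu\le C\theta^2\|u\|^2$ on $\mathcal W^\perp$.

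Since $k_{j+1}\in J_j$, there are at most $3\cdot2^{(e_j-e_{j+1})^+}$ possible values of $x_{j+1}$ given $e_j$, $x_j$ and $e_{j+1}$. The weights
$$\ell(\mathcal W)=C\log n+C_\theta M+\log2\sum_{j<M}\big\{(e_j-e_{j+1})^++\theta|e_j-e_{j+1}|\big\}$$
therefore satisfy $\sum e^{-\ell}\le1$ over all possible sequences. The total rise of $(e_j)$ exceeds its total fall by at most $C\log n$. Hence
$$\ell(\mathcal W)\le(1+2\theta)H+C_\theta(N+\log n),\qquad H=\sum_{j<M}\log^+\frac{h_j}{h_{j+1}}.\tag{22}$$

*Step 4: the determinant controls $H$.* The expansion in principal minors gives $\Delta(\tilde v)\ge|BB'|\,|G_A|\prod_{k\in A}\tilde v_k$. By (19), (20) and (22), it suffices to prove
$$\log|G_A|+\sum_{k\in A}\log\omega_k\ge p^2H-C(M+\log n).\tag{23}$$

Let $\Omega$ be the matrix of the minimum in Lemma 7(b), as a quadratic form in the values at $k_{p+1},\dots,k_{M+p}$, with the first $p$ values set to zero. Its principal submatrix on $A$ is $G_A^{-1}$. By Lemma 1(a), the diagonal entries of $\Omega^{-1}$ are at most $n^{2p-1}$. Jacobi's identity thus gives $|G_A^{-1}|\le n^C|\Omega|$. The linear forms (17) are triangular in these values, so Lemma 7(b) yields
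$$\log|G_A|\ge\sum_{i>p}\Big\{2\sum_{l=1}^p\log(k_i-k_{i-l})-\log(k_i-k_{i-p})\Big\}-C(M+\log n).\tag{24}$$
For $k\in A$ and any window $W(k)$ containing $k$, of length $h(k)$, Lemma 7(b) also gives
$$\log\omega_k\ge\log h(k)-2\sum_{l\in W(k)\setminus\{k\}}\log|k-l|-C.\tag{25}$$
Construct $W(k)$ by starting from $\{k\}$ and adjoining, $p$ times, the neighboring knot across the shorter adjacent gap.

For $t\ge0$, divide the knots into *clusters* by cutting every gap longer than $e^t$. By construction, $W(k)$ either contains the cluster of $k$ or is contained in it, for every $t$. Each distance in (24) and (25) spans at most $p$ gaps. Its logarithm is therefore within $\log p$ of
$$\int_0^{\log n}I_{(\text{the two knots lie in different clusters at level }t)}\,dt.$$

Make this substitution, fix $t$, and collect the terms indexed by the knots of one cluster. Suppose the cluster lies in $A$ and has $m$ knots. From (24) it receives $2\sum_{l=1}^p\min(l,m)-\min(p,m)$. From (25) it receives zero if $m>p$, and $m\{1-2(p+1-m)\}$ if $m\le p$. Its total is
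$$p^2\quad\text{if }m>p,\qquad m(m-1)\ge0\quad\text{if }m\le p.$$
At most two clusters contain knots outside $A$, and each contributes at least $-2p^2$. If $n_t$ is the number of clusters with more than $p$ knots, the left side of (23) is thus at least
$$p^2\int_0^{\log n}n_t\,dt-C(M+\log n).$$

Finally, the same substitution shows that $H$ is at most $CM$ plus the integral over $t$ of the number of $j$ for which $W_j$ is cut and $W_{j+1}$ is not. For each such $j$, the knot $k_{j+1}$ begins a cluster with more than $p$ knots. Hence $H\le\int_0^{\log n}n_t\,dt+CM$, which proves (23) and the lemma. □
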